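\documentclass[onecolumn,notitlepage,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Diversity Determines the Speed--Accuracy Frontier of Rational Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much can a group gain from differences in the caution of its members? We consider $N$ Bayesian agents who gather independent drift-diffusion evidence of equal quality, all see one another's irreversible choices, and use fixed, symmetric, commonly known thresholds. We minimize the expected number of wrong choices over all thresholds that keep the mean decision time per agent at most $T$. When thresholds differ by at most a fixed factor $r$, we find the minimum to leading exponential order as $\ln N+T\to\infty$. At fixed $T$ it is $N^{\alpha(r)+o(1)}$, with $\alpha(r)=\max\{1/(1+(r-1)^2),\,2/(1+r^2)\}$. When thresholds are unrestricted, the minimum is bounded independently of $N$ for every $T>0$. As $T\to\infty$ with $N\ge Te^T$, it is asymptotic to $\kappa e^{-9T/4}$ for an explicit constant $\kappa\approx0.759$. Thus arbitrarily large groups can decide in bounded mean time with a bounded expected number of mistakes, but only if their diversity is unbounded.
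\end{abstract}

\maketitle

Whoever commits to a choice early risks a mistake, but also informs those who wait. Karamched, Stickler, Ott, Lindner, Kilpatrick and Josi\'c~\cite{K20} studied this exchange in a clique of rational agents who accumulate private evidence and reveal only their decisions~\cite{Bogacz,KSKJ}. They found that a wrong first choice is copied by about half of a homogeneous group, whereas a diverse group can confine the damage to its hasty members. Their argument used asymptotic approximations for two threshold values and simulations for other distributions.

How large can this advantage be, and which thresholds deliver it? Must the number of agents who are sacrificed grow with the group? To answer these questions we optimize over \emph{all} assignments of thresholds and count the mistakes made in \emph{all} waves of decisions.

We show that the answer depends on the ratio $r$ of the largest to the smallest threshold. For fixed $r$, an explicit formula gives the optimal tradeoff to leading exponential order, and two threshold values attain it (Theorem~\ref{T1}). At a fixed mean decision time, the optimal number of mistakes is then a power of $N$. With unrestricted thresholds the growth disappears: a ladder of increasingly cautious agents keeps the expected number of mistakes bounded for every $N$, at any prescribed mean decision time (Theorem~\ref{T2}). For long times and sufficiently large groups we determine the unrestricted optimum asymptotically, including its constant (Theorem~\ref{T3}).

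\medskip
\emph{Model Description.} We use the omniscient clique of Ref.~\cite{K20}. The hypotheses $H^+$ and $H^-$ are equally likely. Under $H^\pm$, the log likelihood ratio (LLR) of the private evidence of agent $i$ is
\[
y_i(t)=\pm t+\sqrt2\,B_i(t),
\]
where $B_1,\dots,B_N$ are independent standard Wiener processes. The \emph{belief} of an agent is the LLR of everything it has seen. Agent $i$ irrevocably chooses $H^+$ once its belief is at least $\theta_i>0$, and $H^-$ once it is at most $-\theta_i$. All choices are public, as is the \emph{profile} $(\theta_1,\dots,\theta_N)$. By symmetry we take $H^+$ to be correct. We write $\PP,\EE$ for probability and expectation under $H^+$, and $\PP_-$ for probability under $H^-$.

Let $\tau_i$ be the exit time of $y_i$ from $(-\theta_i,\theta_i)$. Its law is the same under both hypotheses, so silence is uninformative until time $\tau=\min_i\tau_i$. The agent $p$ who decides at that time is the \emph{pioneer}, and its choice is wave $0$. In wave $k\ge1$, each undecided agent updates its belief using the preceding waves and decides if it has reached threshold. Wave $k$ takes place at time $t_k$, with $t_0=t_1=t_2=\tau$. For $k\ge2$ we set $t_{k+1}=t_k$ if someone decided in wave $k$, and $t_{k+1}=t_k+\Delta$ otherwise.

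The interval $\Delta$ is our one addition to the model. It specifies how often agents reassess their beliefs after the waves have stalled. It may be arbitrarily small, and none of our estimates depends on it.

Let $T_i$ be the decision time of agent $i$, let $\bar T=N^{-1}\sum_i\EE T_i$, and let $W$ be the expected \emph{number} of wrong choices. For $1\le r\le\infty$ the speed--accuracy frontier is
\[
W^*(N,T,r)=\inf\{W:\ \bar T\le T,\ \max_i\theta_i\le r\min_i\theta_i\}.
\]
We assume $0<\Delta\le\min\{1,T/2\}$. The constraint can then be met with a very small common threshold $\theta$: we have $\EE\tau\to0$ as $\theta\to0$, and an agent stays undecided after each advance of the clock with conditional probability at most $\theta/\sqrt{\pi\Delta}$. In particular, $W^*\le N$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $r$ in Theorem~\ref{T1} and its proof.

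\medskip
\emph{a. Evolution of beliefs.} Let $\FF_k$ be the public history through wave $k$, including $\tau$. Each action depends only on the earlier history and the agent's own path. By induction, the paths are therefore independent given $\FF_k$ and the hypothesis, with each $y_i$, $i\ne p$, conditioned on an event $A_i(k)$. Put
\[
\ell_i(k)=\ln\frac{\PP(A_i(k))}{\PP_-(A_i(k))},\qquad \ell_p(k)=y_p(\tau),\qquad L_k=\sum_i\ell_i(k).
\]
Then $L_k$ is the LLR of $\FF_k$, and $\ell_i(0)=0$ for $i\neq p$. The belief of agent $i$ in wave $k+1$ is
\[
Y_i(k+1)=y_i(t_{k+1})+L_k-\ell_i(k).
\]
For any $\FF_k$-measurable time $t\ge t_k$,
\begin{equation}
e^{-\ell_i(k)}=\EE[e^{-y_i(t)}\mid\FF_k].\label{cond}
\end{equation}
Hence $e^{-\ell_i(k)}$ is a martingale of mean one. Undecided agents with equal thresholds have equal $\ell_i$, and $\ell_i$ is constant after agent $i$ decides. A decision in wave $k+1$ bounds $y_i(t_{k+1})$ on $A_i(k+1)$, so by Eq.~\eqref{cond} it implies
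\begin{equation}
|\ell_i(k+1)-\ell_i(k)|\ge\theta_i-|L_k|.\label{jump}
\end{equation}

Whatever the other thresholds are, for $0<\beta<1$ we have
\begin{equation}
\PP(i\text{ is wrong})\le e^{-\theta_i},\qquad \PP(T_i>t+1)\le2e^{\beta\theta_i-\beta(1-\beta)t}.\label{wald}
\end{equation}
The first bound is Wald's change of measure at the moment of decision~\cite{Wald}. For the second, let $Y$ be the agent's belief in the first wave $k\ge1$ with $t_k\ge t$. If $T_i>t+1$, then either $\tau>t$ and $y_i(t)<\theta_i$, or $\tau\le t$ and $Y<\theta_i$. Since $\EE[e^{-Y}\mid y_i(t)]=e^{-y_i(t)}$, Jensen's inequality gives $\EE e^{-\beta Y}\le\EE e^{-\beta y_i(t)}=e^{-\beta(1-\beta)t}$. Markov's inequality completes the argument. In particular, $\EE T_i^2$ and $\EE\tau_i^2$ are at most $C(1+\theta_i)^2$.

\medskip
\emph{b. Mistakes in the first wave.} Let $F_\theta$ and $f_\theta$ be the distribution function and density of $\tau_i$ when $\theta_i=\theta$. The side of exit is independent of $\tau_i$, and is wrong with probability $1/(1+e^\theta)$. The method of images~\cite{Cox} gives
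\begin{equation}
f_\theta(t)=(1+e^{-\theta})\,g_\theta(t)\sum_{k\ge0}(-1)^k(2k+1)e^{-k(k+1)\theta^2/t},\qquad
g_\theta(t)=\frac{\theta\,e^{-(\theta-t)^2/4t}}{\sqrt{4\pi t^3}}.\label{images}
\end{equation}
For $\theta\ge2\sqrt t$ the sum lies between $1-3e^{-2\theta^2/t}$ and $1$. The bound $F_\theta(t)\ge\PP(y_i(t)\ge\theta)$ and the reflection principle give
\begin{equation}
\frac{c\,e^{-x^2}}{1+x}\le F_\theta(t)\le2e^{-x^2}\qquad\text{when }\theta=t+2x\sqrt t,\ x\ge0.\label{Fb}
\end{equation}

Every decision in wave 1 agrees with the pioneer. Suppose that a pioneer of threshold $a$ errs at time $t$. An agent $i$ of threshold $b$ follows if $y_i(t)\le a-b$. The probability $q_t(a,b)=\PP(\tau_i>t,\ y_i(t)\le a-b)$ satisfies
\begin{equation}
\frac{c\,e^{-z^2}}{1+z}\le q_t(a,b)\le e^{-(t+b-a)_+^2/4t},\qquad z=\frac{t+(b-a)_+}{2\sqrt t},\label{qb}
\end{equation}
where the lower bound requires $a,b\ge2\sqrt t$. The upper bound is a Gaussian tail bound. For the lower bound, restrict the endpoint $y=y_i(t)$ to $[-d-\sqrt t,-d]$, with $d=(b-a)_+$. The bridge to such an endpoint hits $\pm b$ with probability $e^{-b(b\mp y)/t}\le e^{-2}$.

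Write $S_i=1-F_{\theta_i}$, $h_i=f_{\theta_i}/S_i$ and $S=\prod_iS_i$. The expected number of mistakes in waves 0 and 1 is exactly
\begin{equation}
W_1=\int_0^\infty S(t)\sum_j\frac{h_j(t)}{1+e^{\theta_j}}\Big[1+\sum_{i\ne j}\frac{q_t(\theta_j,\theta_i)}{S_i(t)}\Big]dt.\label{W1}
\end{equation}
Since $q_t(\theta_j,\theta_j)\le S_j(t)$, the bracket is at least the sum over all $i$, including $i=j$.

\medskip
\emph{c. Self-correction.} Ref.~\cite{K20} observed that the mean update after wave 1 favors the truth even if the pioneer is wrong. The following inequality extends this observation to individual trials and to all waves at once. Its proof uses the method of mixture martingales~\cite{Robbins}.

\begin{lemma}\label{L1}
For every profile and every $z>0$, with probability at least $1-e^{-z}$,
\[
L_k\ge\sum_i\tanh^2\!\big(\ell_i(k)/2\big)-2z\qquad\text{for all }k\ge0.
\]
\end{lemma}

\begin{proof}
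Set
\[
M_k=\prod_i\frac{1+e^{-\ell_i(k)}}2=e^{-L_k/2}\prod_i\cosh\frac{\ell_i(k)}2.
\]
Only the pioneer's factor in $M_0$ differs from one, so $\EE M_0=1$. Given $\FF_k$, the factors of $M_{k+1}$ are independent, so $M_k$ is a positive martingale by Eq.~\eqref{cond}. It stays below $e^z$ with probability at least $1-e^{-z}$. Take logarithms and use $2\ln\cosh x\ge\tanh^2x$.
\end{proof}

Suppose that $m$ agents, including the pioneer, have threshold $\theta$. In wave 1 each of the other $m-1$ reveals the sign of $y_i(\tau)$, whether it follows or not. For these agents $\tanh(|\ell_i(1)|/2)=|P^+-P^-|/(P^++P^-)$, where $P^\pm=\PP(\tau_i>t,\ \pm y_i(t)>0)$ is evaluated at $t=\tau$. On the event in Lemma~\ref{L1} it follows that
\begin{equation}
L_1\ge(m-1)\rho_\theta(\tau)^2-2z,\qquad \rho_\theta(t)=\big(\erf(\sqrt t/2)-F_\theta(t)\big)_+.\label{second}
\end{equation}
Moreover, $|y_i(\tau)|$ and $|\ell_i(1)|$ are at most $\theta_i$. Thus \emph{every undecided agent with $3\theta_i\le L_1$ chooses correctly in wave 2}.

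\medskip
\emph{d. The cost of haste.} When $T$ is small each decision reveals little, so many agents must decide before the public history becomes useful.

\begin{lemma}\label{L2}
There is $c_0>0$ with the following property. If $N$ is sufficiently large, $T\ln N\le c_0$ and $\bar T\le T$, then $W\ge c\min\{N,1/(T\ln N)\}$. If also $NT\le c_0$, then $W\ge cN$.
\end{lemma}

\begin{proof}
If $\tau\le4T$, stop the public history after the first wave $k$ with $|L_k|\ge1$ or $t_{k+1}>4T$. If $\tau>4T$, record only this fact, and set all $\ell_i=0$. Let $\ell_i$ and $L$ be the stopped values, and let $D$ be the number of decisions in the stopped history.

Fix $i$ and put $\xi=e^{-y_i(4T)}-1$. The conditional expectation of $\xi$ given the stopped history is $U=e^{-\ell_i}-1$. Let $w=20\sqrt{T\ln N}\le1/4$, and split $\xi=\xi'+\xi''$ with $\xi'=\xi\mathbf 1_{|\xi|\le w}$. By Gaussian tail bounds, each of
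\[
\EE(\xi'')^2,\qquad \EE\big(y_i(4T)-\ln2\big)_+,\qquad \PP\big(\textstyle\sup_{t\le4T}|y_i(t)|>1\big)
\]
is at most $N^{-4}$.

Given $\FF_{k-1}$, the martingale $\EE[\xi'\mid\FF_k]$ takes one fixed value unless $i$ decides in wave $k$. Its conditional variance is therefore at most $4w^2$ times the conditional probability of that decision. Also, $e^{-\ell_i(0)}-1$ vanishes unless $i$ is the pioneer. Write $U$ as its value at wave 0 plus the later increments of the martingales of $\xi'$ and $\xi''$. This gives
\[
\EE U^2\le15w^2\,\PP(i\text{ is counted in }D)+6N^{-4}.
\]
For $u>-1$ we have $u-\ln(1+u)\le u^2+(-\ln(1+u)-\ln2)_+$, and the last term is convex. As $\EE U=0$, Jensen's inequality yields $\EE\ell_i\le\EE U^2+N^{-4}$. It also yields $\EE\ell_i\le\EE y_i(4T)=4T$. Using $\EE e^{-L}=1$, we obtain
\[
e^{-1}\PP(|L|\ge1)\le\EE[L+e^{-L}-1]=\EE L\le\min\{4NT,\ 15w^2\,\EE D+7N^{-3}\}.
\]
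If $\PP(|L|\ge1)>1/2$, then $\EE D\ge c/w^2$. This case cannot occur when $NT\le c_0$. Otherwise $\EE D\ge N/4$, because on average at least $3N/4$ agents decide by time $4T$, and $D$ counts all of them when $|L|<1$.

By Doob's inequality, $\sup_k|\EE[\xi''\mid\FF_k]|\le1/4$ except with probability $16N^{-4}$, and then $|\ell_i(k)|\le1$ throughout the stopped history. So, outside an event of probability $17N^{-4}$, agent $i$ decides with $|Y_i|\le3$ if it is counted in $D$. Such a decision is wrong with posterior probability at least $1/(1+e^3)$. Hence $W\ge(\EE D-17N^{-3})/(1+e^3)$.
\end{proof}

\medskip
\emph{Populations with Limited Diversity.} We now fix $r<\infty$. Put
\[
n=\ln N,\qquad s=\sqrt T/2,\qquad x_0=\sqrt{\min\{n,\,(\ln(1/T))_+\}}.
\]
For $x\ge0$ write $u=s+x$. By Eq.~\eqref{Fb}, about $e^{x^2}$ agents of threshold $4su$ are needed to produce a pioneer by time $T$. If all other agents are $r$ times more cautious, there are four sources of mistakes, with exponents
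\begin{align*}
\varphi_0&=-4su&&\text{(the pioneer)},\\
\varphi_1&=-4su+x^2-s^2&&\text{(hasty agents copy a hasty pioneer)},\\
\varphi_2&=-4su+n-\big((r-1)u+s\big)^2&&\text{(cautious agents copy a hasty pioneer)},\\
\varphi_3&=2n-(ru+s)^2-s^2&&\text{(cautious agents copy a cautious pioneer)}.
\end{align*}
No profile improves on the best balance of these four exponents.

\begin{theorem}\label{T1}
Fix $1\le r<\infty$ and let $\Lambda=\ln N+T$. As $\Lambda\to\infty$, uniformly in $N\ge1$ and $T>0$,
\[
\ln W^*(N,T,r)=\Phi+O\big(\sqrt{\Lambda\ln\Lambda}\big),\qquad
\Phi=\min_{\substack{x_0\le x\le\sqrt n\\ ru-s\ge\sqrt n}}\ \max_{0\le k\le3}\varphi_k.
\]
This estimate is attained by profiles with at most two threshold values. In particular, for fixed $T$ and $N\to\infty$,
\begin{equation}
W^*(N,T,r)=N^{\alpha(r)+o(1)},\qquad
\alpha(r)=\begin{cases}1/\big(1+(r-1)^2\big),&1\le r\le3,\\[2pt] 2/(1+r^2),&r\ge3.\end{cases}\label{alpha}
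\end{equation}
\end{theorem}

Equation~\eqref{alpha} follows by setting $x^2=\alpha n$ and minimizing $\max\{\alpha,\,1-(r-1)^2\alpha,\,2-r^2\alpha\}$ over $r^{-2}\le\alpha\le1$. It holds throughout the range $N^{-o(1)}\le T=o(\ln N)$. The mechanism that limits accuracy changes at $r=3$. Below this value, it is the tendency of some cautious agents to copy a hasty pioneer. Above it, it is the rare trial in which a cautious agent decides first and misleads a large part of the group.

For $r=1$ the theorem gives $\Phi=-T-2\sqrt{T\ln N}+(\ln N-T/4)_+$. Identical agents therefore need $T\sim\frac4{25}\ln N$ to reduce the expected number of mistakes to one. By Eq.~\eqref{alpha} and its range of validity, a time of order $\ln N$ is needed for every fixed $r$.

In the proof we write $\omega=2\sqrt{\ln\Lambda}$ and $\varepsilon=\sqrt{\Lambda\ln\Lambda}$. We use two elementary facts. First, when $s,x=O(\sqrt\Lambda)$, changing either by $O(\omega)$ changes each $\varphi_k$ by $O(\varepsilon)$. Second, increasing $s$ at fixed $x$ lowers every $\varphi_k$ and does not lower $ru-s$.

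\medskip
\emph{a. Lower bound for arbitrary profiles.} Take any admissible profile, and choose $t_*$ with $\PP(\tau\le t_*)=1/\Lambda$. Since $\EE\tau\le T$, we have $t_*\le T/(1-1/\Lambda)$. Also $1/\Lambda\le\sum_iF_{\theta_i}(t_*)\le2/\Lambda$. Write $s_*=\sqrt{t_*}/2$ and $\theta_i=4s_*u_i$, with $u_i=s_*+x_i$. For large $\Lambda$ every $x_i$ is at least $1$, because $\PP(y_i(t_*)\ge\theta_i)\le1/\Lambda$.

By Eq.~\eqref{Fb}, the agents with $x_i^2>n+\ln(4\Lambda)$ contribute at most $1/(2\Lambda)$ to $\sum_iF_{\theta_i}(t_*)$. The others fall into $O(\sqrt\Lambda)$ classes $\{i:x-1<x_i\le x\}$ with integer $x$. One class $\mathcal C$ thus contributes at least $c\Lambda^{-3/2}$. For this class,
\[
x\le\sqrt n+O(\omega),\qquad \ln|\mathcal C|\ge x^2-O(\varepsilon).
\]
Put $u_*=s_*+x$. Every agent has $u_i\le ru_*$. The lower bound in Eq.~\eqref{Fb} and $\sum_iF_{\theta_i}(t_*)\le1$ then give $ru_*-s_*\ge\sqrt n-O(\omega)$.

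Restrict the integral in Eq.~\eqref{W1} to $[(1-1/\Lambda)t_*,t_*]$. On this interval $S\ge1/2$, and the Gaussian exponents in Eqs.~\eqref{images} and \eqref{qb} vary by $O(1)$. Therefore
\[
W\ge\Lambda^{-C}\sum_je^{-(u_j+s_*)^2}\max\Big\{1,\ \sum_ie^{-((u_i-u_j)_++s_*)^2}\Big\}.
\]
Note that $x^2-(u_*+s_*)^2=-4s_*u_*$. We obtain each $\varphi_k$, evaluated at $(s_*,x)$ and up to $O(\varepsilon)$, by keeping part of this sum:
\begin{itemize}
\item for $\varphi_0$, keep $j\in\mathcal C$ and the term $1$;
\item for $\varphi_1$, keep $i,j\in\mathcal C$, so that $u_i-u_j\le1$;
\item for $\varphi_2$, keep $j\in\mathcal C$ and all $i$, so that $u_i-u_j\le(r-1)u_*$;
\item for $\varphi_3$, keep the pairs with $u_i\le u_j$, of which there are at least $N^2/2$.
\end{itemize}
Since $s_*\le s+1$, the two facts above let us replace $s_*$ by $s$ and then move $x$ by $O(\omega)$. We obtain $\ln W\ge\max_k\varphi_k-O(\varepsilon)$ at a point with $0\le x\le\sqrt n$ and $ru-s\ge\sqrt n$.

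If $x<x_0$, increase $x$ to $x_0$. When $T\ln N>c_0$ this is a change of $O(\omega)$. Otherwise Lemma~\ref{L2} gives $\ln W\ge x_0^2-O(\varepsilon)$. The change does not raise $\varphi_0,\varphi_2,\varphi_3$, and leaves $\varphi_1\le x_0^2$. In either case $\ln W\ge\Phi-O(\varepsilon)$.

\medskip
\emph{b. Two thresholds attain the bound.} First suppose that $\sqrt n<x_0+3\omega$. If $T<1$, the term $\varphi_1$ shows that $\Phi\ge n-O(\varepsilon)$, so $W^*\le N$ suffices. If $T\ge1$, then $n=O(\ln\Lambda)$ and $\varphi_0$ shows that $\Phi\ge-T-O(\varepsilon)$. Give everyone the threshold $\theta=T-C\sqrt\Lambda$. Equation~\eqref{wald} with $\beta=\Lambda^{-1/2}$ yields $\bar T\le T$ for suitable $C$, and $\ln W\le n-\theta\le\Phi+O(\varepsilon)$.

Now suppose that $\sqrt n\ge x_0+3\omega$, which implies $T\ge1/N$. Choose $x\in[x_0+\omega,\sqrt n-2\omega]$ within $2\omega$ of a minimizer, and set
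\[
t''=(1-1/\Lambda)T,\qquad t'=\Lambda^{-2}\min\{T,1\},\qquad \theta=t''+2x\sqrt{t''},\qquad m=\lceil\Lambda^4e^{x^2}\rceil\le N/2.
\]
Give $m$ agents the threshold $\theta$ and the rest the threshold $r\theta$. By Eq.~\eqref{Fb},
\[
\PP(\tau>t'')\le e^{-mF_\theta(t'')}\le e^{-\Lambda^2},\qquad \PP(\tau<t')\le2Ne^{-x^2\Lambda^2/2}\le e^{-\Lambda^2}.
\]
We also have $F_{r\theta}(t'')\le F_\theta(t'')\le2\Lambda^{-4}\min\{T,1\}$. Hence $\rho_\theta,\rho_{r\theta}\ge c\sqrt{t'}$ on $[t',t'']$. At least $m$ agents share the pioneer's threshold, whichever it is. Equation~\eqref{second} with $z=\Lambda^2$ now gives
\[
L_1\ge c\Lambda^6-2\Lambda^2\ge3r\theta
\]
outside an event of probability $3e^{-\Lambda^2}$. Outside this event, all remaining agents choose correctly in wave 2. By the Cauchy--Schwarz inequality, $\bar T\le t''+C\Lambda e^{-\Lambda^2/2}\le T$. The exceptional event adds at most $3Ne^{-\Lambda^2}$ to $W$, which is negligible because $\Phi\ge-C\Lambda$.

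It remains to bound the part of Eq.~\eqref{W1} with $t\in[t',t'']$. The pioneer contributes at most $e^{-\theta}=e^{\varphi_0+O(\varepsilon)}$. Let $N_a$ be the size of the group with threshold $a$. By the choice of $x$, both groups satisfy $\ln N_a\le(a-t'')^2/4t''+O(\varepsilon)$. Agents of threshold $b$ who follow a pioneer of threshold $a$ contribute at most
\[
\Lambda^CN_aN_b\max_{t\le t''}e^{-V_{ab}(t)},\qquad V_{ab}(t)=\frac{(a+t)^2+(t+b-a)_+^2}{4t}.
\]
For $t\le a\le b$ and $d=b-a$, we have $4t(V_{ba}-V_{ab})=2ad-t^2+(t-d)_+^2\ge0$. So it suffices to consider $a\le b$.

If $b\ge2t''$, then $4t^2V_{ab}'(t)=2t^2-a^2-d^2\le0$, so the maximum occurs at $t''$. The pairs $(\theta,\theta)$, $(\theta,r\theta)$ and $(r\theta,r\theta)$ then give the exponents $\varphi_1$, $\varphi_2$ and $\varphi_3$, respectively, up to $O(\varepsilon)$. If $b<2t''$, then
\[
V_{ab}(t)-a=\frac{(a-t)^2+(t+d)^2}{4t}\ge\frac{b^2}{8t''}\ge\frac{(b-t'')^2}{2t''}\ge\ln(N_aN_b)-O(\varepsilon),
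\]
so the contribution is at most $e^{\varphi_0+O(\varepsilon)}$. This proves Theorem~\ref{T1}.\hfill$\square$

\medskip
\emph{Populations with Unlimited Diversity.} Without a bound on the ratio of thresholds, neither the mean time nor the number of mistakes has to grow with the group.

\begin{theorem}\label{T2}
For every $T>0$, $\sup_NW^*(N,T,\infty)<\infty$. For all sufficiently small $T$,
\[
\frac cT\le\sup_NW^*(N,T,\infty)\le\frac{C\ln(1/T)}{T}.
\]
\end{theorem}

\begin{theorem}\label{T3}
Let $\gamma$ be Euler's constant. As $T\to\infty$, uniformly in $N\ge Te^T$,
\[
W^*(N,T,\infty)\sim\kappa\,e^{-9T/4},\qquad \kappa=\tfrac43\,\Gamma(\tfrac78)\,e^{-9\gamma/8}\approx0.759.
\]
The lower bound holds uniformly in all $N\ge1$.
\end{theorem}

A lone agent with mean decision time $T$ errs with probability asymptotic to $e^{-T}$. Thus, for large $T$, an optimal group of any size $N\ge Te^T$ makes exponentially fewer mistakes \emph{in total} than one agent does alone.

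\medskip
\emph{a. A ladder of thresholds.} We will give most agents a threshold of order $\ln N$. A hasty group of fixed size cannot convince them directly. We therefore add intermediate agents who amplify its information through successive waves, all at the same instant. The main difficulty is that these waves can stall, with a probability that need not vanish as $N\to\infty$. We show that the resulting delay has a tail bounded independently of $N$.

\begin{proposition}\label{P}
Let $\lambda$ be sufficiently large, $\Delta\le1$, $N\ge e^\lambda$, $m\le\min\{N/2,e^{2\lambda}\}$ and $e^{-\lambda}\le\theta\le3\lambda$. Consider $m$ hasty agents of threshold $\theta$. Let $\tau'$ and $W_1'$ be the values of $\tau$ and $W_1$ for this group alone. Suppose that, with probability at least $1-e^{-5\lambda}$,
\begin{equation}
\tau'\le2\lambda\qquad\text{and}\qquad(m-1)\rho_\theta(\tau')^2\ge2000\lambda.\label{seed}
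\end{equation}
Then the other $N-m$ agents can be given thresholds for which
\[
\bar T\le\EE\tau'+Ce^{-3\lambda},\qquad W\le W_1'+Ce^{-3\lambda}.
\]
\end{proposition}

\begin{proof}
Set
\[
\vartheta_j=240\ln j,\qquad J_1=\lceil e^{5\lambda}\rceil,\qquad J_2=\lceil N^{1/12}\rceil+1,\qquad\Theta=10\ln N.
\]
For $J_1\le j\le J_2$, \emph{rung} $j$ consists of $j^5$ agents of threshold $\vartheta_j$. There are no rungs if $J_1>J_2$, and in any case they use $O(\sqrt N)$ agents. The remaining agents form the \emph{bulk} and have threshold $\Theta$. Note that $\vartheta_{J_2-1}\ge2\Theta$, and that
\begin{equation}
\sum_{i\text{ not hasty}}e^{-\theta_i}\le2e^{-9\lambda}.\label{sum}
\end{equation}
Let $\sigma$ be the first wave with $L_\sigma\ge2\Theta$. Equation~\eqref{cond} gives $\EE[e^{-Y_i(k+1)}\mid\FF_k]=e^{-L_k}$. By Markov's inequality, each bulk agent therefore satisfies
\begin{equation}
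\PP(\sigma<\infty,\ T_i>t_{\sigma+1})\le e^{-\Theta}=N^{-10}.\label{bulk}
\end{equation}

\emph{Step 1: Good events.} Call an agent on rung $j$ \emph{lucky} if $y_i(t)\ge1200/j$ for all $t\ge j^{-2}$. This has probability at least $c/j$. Indeed, $y_i(j^{-2})\ge1201/j$ with probability at least $c$, and the path never falls $1/j$ below that value with probability $1-e^{-1/j}$.

For an integer $J\ge J_1$, let $E_J$ be the event that
\begin{itemize}
\item[(i)] the inequality in Lemma~\ref{L1} holds with $z=\ln J$;
\item[(ii)] $\tau\ge J^{-2}$;
\item[(iii)] every rung $j\ge J$ has at least $j^3$ lucky agents.
\end{itemize}
All thresholds are at least $J^{-1/5}$, so Eq.~\eqref{Fb} gives $F_{\theta_i}(J^{-2})\le2e^{-\theta_i^2J^2/16}\le2e^{-\theta_i-J}$. Thus (ii) fails with probability at most $2(m+1)e^{-J}$. By Chebyshev's inequality, rung $j$ violates (iii) with probability at most $Cj^{-4}$. Hence $\PP(E_J^c)\le C/J$.

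\emph{Step 2: Climbing the ladder.} We claim that, on $E_J$,
\begin{equation}
L_k\ge\vartheta_J\quad\Longrightarrow\quad\sigma<\infty\ \text{ and }\ t_{\sigma+1}\le t_{k+1}.\label{climb}
\end{equation}
Call wave $k$ a \emph{record} if $L_k=\max_{l\le k}L_l\ge\vartheta_J$. The first wave with $L_k\ge\vartheta_J$ is a record. It suffices to show that a record with $L_k<2\Theta$ is followed by a nonempty wave that is again a record. Nonempty waves do not advance the clock, and there are at most $N$ of them.

Given such a record, choose $j$ with $\vartheta_{j-2}\le L_k<\vartheta_{j-1}$. Then $J+2\le j\le J_2$. By (i), $L_l\ge-2\ln J$, so $|L_l|\le L_k$ for all $l\le k$. Call an agent on rung $j$ \emph{revealing} at wave $l$ if $|\ell_i(l)|\ge120/j$. If at least $j^3$ agents are revealing at wave $l$, then (i) gives
\begin{equation}
L_l\ge j^3\tanh^2(60/j)-2\ln J>j>\vartheta_j>L_k.\label{amplify}
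\end{equation}
So fewer than $j^3$ are revealing at each wave $l\le k$.

We show by induction on $l\le k+1$ that every agent on rung $j$ who has decided by wave $l$ is revealing. This holds at wave 0. Suppose it holds at wave $l\le k$. Then more than $j^3$ agents on the rung are undecided. They share one value of $\ell_i(l)$, so none of them is revealing. If one of them decides in wave $l+1$, then by Eq.~\eqref{jump} its $\ell_i$ changes by at least $\vartheta_j-\vartheta_{j-1}\ge240/j$. It becomes revealing and stays so, which completes the induction.

In particular, fewer than $j^3$ agents on the rung have decided by wave $k$, and the undecided ones have $|\ell_i(k)|<120/j$. By (ii), each undecided lucky agent has
\[
Y_i(k+1)\ge\frac{1200}j+\vartheta_{j-2}-\frac{120}j\ge\vartheta_j.
\]
By (iii), wave $k+1$ is therefore nonempty and leaves at least $j^3$ agents revealing. By Eq.~\eqref{amplify} it is a record. This proves Eq.~\eqref{climb}.

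\emph{Step 3: Typical trials.} Doob's inequality for $e^{\pm y_i}$ gives $F_{\theta_i}(t)\le2e^{2t-\theta_i}$. By Eq.~\eqref{sum}, only hasty agents have $\tau_i\le2\lambda$, except with probability $4e^{-5\lambda}$. Intersect this event with $E_{J_1}$ and with Eq.~\eqref{seed}. The intersection has probability at least $1-Ce^{-5\lambda}$. On it the pioneer is hasty, and Eq.~\eqref{second} gives
\[
L_1\ge2000\lambda-2\ln J_1\ge\max\{\vartheta_{J_1},3\theta\}.
\]
In waves 0 and 1 the hasty agents then act as they would alone, and the rest of them choose correctly in wave 2. Their expected number of mistakes is at most $W_1'+Cme^{-5\lambda}$. Equations~\eqref{wald} and \eqref{sum} cover all other agents, which proves the bound on $W$. Equations~\eqref{bulk} and \eqref{climb} also show that every hasty or bulk agent has
\begin{equation}
\PP(T_i>\tau)\le Ce^{-5\lambda}.\label{typical}
\end{equation}

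\emph{Step 4: Stalled trials.} We claim that every hasty or bulk agent satisfies
\begin{equation}
\PP(T_i>6\vartheta_J+2)\le C/J\qquad\text{for all }J\ge J_1.\label{tail}
\end{equation}
If $\theta_i\le\vartheta_J$, this follows from Eq.~\eqref{wald} with $\beta=1/2$. That covers the hasty agents, and the bulk when $J^2>J_2$.

If $J^2\le J_2$, pick an agent on rung $J^2$, whose threshold is $2\vartheta_J$. Let $Q$ be the event that it has chosen $H^+$ by time $6\vartheta_J+1$. Equation~\eqref{wald} gives $\PP(Q^c)\le3e^{-\vartheta_J/2}$ and $\PP_-(Q)\le e^{-2\vartheta_J}$. On $Q$, let $k$ be the last wave by that time. This is a stopping rule, because $t_{k+1}$ is $\FF_k$-measurable. Since $Q$ is public,
\[
\PP(Q,\ L_k<\vartheta_J)\le e^{\vartheta_J}\PP_-(Q)\le e^{-\vartheta_J}.
\]
Thus, except with probability $C/J$, the event $E_J$ holds, $L_k\ge\vartheta_J$ and $t_{k+1}\le6\vartheta_J+2$. Equations~\eqref{bulk} and \eqref{climb}, with $N^{-10}\le1/J$, prove Eq.~\eqref{tail}.

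For hasty and bulk agents, Eqs.~\eqref{typical} and \eqref{tail} give
\[
\EE T_i\le\EE\tau'+C(\vartheta_{J_1}+1)e^{-5\lambda}+C\sum_{J\ge J_1}\frac{\vartheta_{J+1}-\vartheta_J}{J}\le\EE\tau'+Ce^{-3\lambda}.
\]
By Eq.~\eqref{wald}, the rungs add $O(N^{-1/2}\ln N)$ to $\bar T$. They exist only if $N\ge e^{59\lambda}$, so this is also $O(e^{-3\lambda})$.
\end{proof}

\medskip
\emph{b. Fast decisions.} We now prove Theorem~\ref{T2}. The lower bound is Lemma~\ref{L2} with $N=\lfloor c_0/T\rfloor$. For the upper bound, let $T$ be small and take
\[
\lambda=\ln(1/T),\qquad\theta=\sqrt{3T\lambda/2},\qquad m=\lceil C_1\lambda/T\rceil.
\]
If $N<2m$, use $W^*\le N$. Suppose that $N\ge2m$. By Eq.~\eqref{Fb}, $F_\theta(T/2)=T^{3/4+o(1)}$ and $F_\theta(T/40)=T^{15+o(1)}$. Hence $\tau'\in[T/40,T/2]$ except with probability at most $T^{13}$. On this interval $\rho_\theta\ge c\sqrt T$, so Eq.~\eqref{seed} holds if the constant $C_1$ is large enough. The Cauchy--Schwarz inequality gives $\EE\tau'\le T/2+CT^6$. Proposition~\ref{P} then yields $\bar T\le T$ and $W\le m+1$. For larger $T$, use the profile built for one fixed small value when $N\ge2m$, and $W^*\le N$ otherwise.\hfill$\square$

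\medskip
\emph{c. Accurate decisions.} We finally prove Theorem~\ref{T3}. The proof shows that an optimal pioneer has a threshold close to $3T$. Call a threshold \emph{central} if it lies within $T^{3/4}$ of $3T$. All limits are as $T\to\infty$, uniformly over profiles. Define
\[
K_t(a,b)=\frac{q_t(a,b)}{(1+e^a)f_b(t)}.
\]
Equation~\eqref{W1} then bounds $W$ by a quadratic form in the hazard rates:
\begin{equation}
W\ge\int_0^\infty S(t)\sum_{i,j}h_i(t)h_j(t)K_t(\theta_j,\theta_i)\,dt.\label{quad}
\end{equation}

\emph{Step 1: The kernel.} Let $t=T+O(T^{1/4})$, let $a,b$ be central, and put $d=b-a$. Then
\[
q_t(a,b)\sim\PP(y_i(t)\le-d)\sim(\pi t)^{-1/2}e^{-(t+d)^2/4t}.
\]
The paths that leave $(-b,b)$ and end below $-d$ are negligible here, since their probability is at most $e^{-b}+e^{-(b+d)}$. With Eq.~\eqref{images}, this gives
\begin{equation}
K_t(a,b)\sim\frac23\exp\Big(-\frac{9t}4+\frac d2+\frac{(b-3t)^2-d^2}{4t}\Big).\label{kernel}
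\end{equation}
For large $t$ and $|d|\le t$ we have $\cosh(d/2)\ge e^{d^2/4t}$. Consequently
\begin{equation}
\tfrac12\big(K_t(a,b)+K_t(b,a)\big)\ge\big(\tfrac23-o(1)\big)e^{-9t/4}.\label{sym}
\end{equation}

\emph{Step 2: The first decision time.} Let $G$ be a group of agents with central thresholds. Put $\tau_G=\min_{i\in G}\tau_i$, $h_G=\sum_{i\in G}h_i$ and $I_G(t)=\int_0^th_G$, so that $\PP(\tau_G>t)=e^{-I_G(t)}$. Equations~\eqref{images} and \eqref{Fb} give $h_i\sim g_{\theta_i}$ uniformly on $(0,1.1T]$. For central $\theta$, the derivative
\[
\partial_t\ln g_\theta(t)=\frac{\theta^2-6t}{4t^2}-\frac14
\]
is at least $3/2$ on this interval, and tends to $2$ when $t/T\to1$. The same holds for the logarithmic derivative of $t^{-1/2}g_\theta(t)$. It follows that
\begin{equation}
I_G(t-v)\le(1+o(1))\,e^{-3v/2}I_G(t)\qquad\text{for }0\le v\le t\le1.1T.\label{growth}
\end{equation}
Furthermore, if $t_\circ/T\to1$ and $I_G(t_\circ)\to1$, then locally uniformly in $v$,
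\begin{equation}
I_G(t_\circ+v)\to e^{2v},\qquad h_G(t_\circ+v)\to2e^{2v}.\label{gumbel}
\end{equation}
So $\tau_G-t_\circ$ converges in law to $\frac12\ln Z$, where $Z$ is a unit exponential variable. Limits of this Gumbel type are familiar for extreme first passage times~\cite{Lawley}. Equation~\eqref{growth} controls both tails up to time $1.1T$, and gives $\PP(\tau_G>1.1T)\le\exp(-e^{T/10})$. Since $\EE\tau_G^2\le CT^2$, the variables $\tau_G-t_\circ$ are uniformly integrable. Their means therefore tend to $-\gamma/2$. We will also use
\begin{equation}
\int_{-\infty}^\infty e^{-e^{2v}}\,(2e^{2v})^2\,\tfrac23e^{-9v/4}\,dv=\tfrac43\Gamma(\tfrac78).\label{int}
\end{equation}

\emph{Step 3: Upper bound.} Fix $\delta>0$, and put $\theta=3T$ and $t_\circ=T+\gamma/2-\delta$. Let $G$ consist of $m=\lceil1/F_\theta(t_\circ)\rceil$ agents of threshold $\theta$. By Eq.~\eqref{Fb}, $ce^T\le m\le C\sqrt Te^T\le N/2$. We have $I_G(t_\circ)\to1$, so $\EE\tau_G=T-\delta+o(1)$. For this group, Eq.~\eqref{W1} gives
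\[
W_1'\le e^{-3T}+\int_0^{1.1T}e^{-I_G(t)}h_G(t)^2K_t(\theta,\theta)\,dt+m\,\PP(\tau_G>1.1T).
\]
Write $t=t_\circ+v$. Since $q_t(\theta,\theta)\le(\pi t)^{-1/2}e^{-t/4}$, we have $h_GK_t\le Ce^{-9T/4}(T/t)^{1/2}e^{-v/4}$. For $v\le0$, Step 2 then bounds the integrand by $Ce^{-9T/4}e^{5v/4}$. The range $v>M>0$ contributes at most $Ce^{-9T/4}e^{-M/4}$, because $e^{-I_G}h_G$ is a probability density. We may thus pass to the limit using Eqs.~\eqref{kernel}, \eqref{gumbel} and \eqref{int}, and obtain
\[
W_1'\le\big(\tfrac43\Gamma(\tfrac78)+o(1)\big)e^{-9t_\circ/4}=\big(\kappa e^{9\delta/4}+o(1)\big)e^{-9T/4}.
\]
With probability at least $1-e^{-5T}$ we have $\tau_G\in[1,1.1T]$, and on this interval $\rho_\theta\ge1/2$. So Proposition~\ref{P} applies with $\lambda=T$. It gives a profile with $\bar T\le T$ and $W\le W_1'+Ce^{-3T}$. Now let $\delta\to0$.

\emph{Step 4: The pioneer must be central.} Take any profile, of any size, with $\bar T\le T$. As $\kappa<1$, we may assume that $W\le e^{-9T/4}$. Counting only the pioneer's own mistake gives
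\[
\PP(\theta_p<2T+1)\le(1+e^{2T+1})W\le Ce^{-T/4}.
\]
For integers $k\ge2T$ let $\mathcal C_k=\{i:k\le\theta_i<k+1\}$. Let $\hat t$ be either of the times $t_\pm=T\pm T^{1/4}$, and let $d_k$ be the distance from $3\hat t$ to $[k,k+1]$. For $k\le b\le a<k+1$ and $t\le\hat t$, Eqs.~\eqref{images} and \eqref{qb} give
\[
K_t(a,b)\ge\frac{c\,t^{3/2}}{b(1+\sqrt t)}\exp\Big(\frac{b^2}{4t}-\frac{3b}2\Big)\ge\frac ck\exp\Big(\frac{d_k^2}{4\hat t}-\frac{9\hat t}4\Big).
\]
The second inequality holds because the middle expression decreases in $t$ for $t<b^2/6$.

In Eq.~\eqref{quad}, keep the pairs in $\mathcal C_k$ with $\theta_i\le\theta_j$. They carry at least half of $(\sum_{i\in\mathcal C_k}h_i)^2$. Since $S\le1$, the Cauchy--Schwarz inequality gives
\[
\PP(\tau\le\hat t,\ p\in\mathcal C_k)^2\le\hat t\int_0^{\hat t}S\Big(\sum_{i\in\mathcal C_k}h_i\Big)^2dt
\le Ck\hat t\,\exp\Big(\frac{9(\hat t-T)}4-\frac{d_k^2}{4\hat t}\Big).
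\]
Take square roots and sum, first over all $k$ with $\hat t=t_-$, and then over the classes containing noncentral thresholds with $\hat t=t_+$. We find that
\begin{equation}
\PP(\tau\le t_-)\to0,\qquad\PP(\tau\le t_+,\ \theta_p\text{ is not central})=o(1/T).\label{local}
\end{equation}

\emph{Step 5: Lower bound.} Let $G$ contain all agents with central thresholds. By Eq.~\eqref{local},
\[
\EE\min\{\tau_G,t_+\}\le\EE\tau+o(1)\le T+o(1).
\]
If $t\le t_+$ and $I_G(t)\le1$, then Eq.~\eqref{growth} gives $\EE\min\{\tau_G,t\}\ge t-\int_0^tI_G\ge t-1$. Hence there is a time $t_\circ\le T+2$ with $I_G(t_\circ)=1$. Since $\PP(\tau\le t_\circ)\ge1-e^{-1}$, Eq.~\eqref{local} shows that $t_\circ\ge t_-$. As $t_+-t_\circ\to\infty$, Step 2 gives $\EE\min\{\tau_G,t_+\}=t_\circ-\gamma/2+o(1)$. Therefore
\[
t_\circ\le T+\gamma/2+o(1).
\]
Restrict Eq.~\eqref{quad} to $i,j\in G$ and $|t-t_\circ|\le M$. On this range $S=e^{-I_G}-o(1)$, by Eq.~\eqref{local}. Apply Eqs.~\eqref{sym} and \eqref{gumbel}, and then let $M\to\infty$ using Eq.~\eqref{int}. The result is
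\[
W\ge\big(\tfrac43\Gamma(\tfrac78)-o(1)\big)e^{-9t_\circ/4}\ge(\kappa-o(1))\,e^{-9T/4}.
\]
This proves Theorem~\ref{T3}.\hfill$\square$

\medskip
\emph{Conclusion.} In this model, diversity changes how mistakes scale with the size of a group. At a fixed mean decision time, the optimal expected number is $N^{1-o(1)}$ for identical agents, $N^{\alpha(r)+o(1)}$ for a fixed threshold ratio, and bounded for unrestricted thresholds. The dichotomous populations proposed in Ref.~\cite{K20} turn out to be optimal, to leading exponential order, when the ratio is fixed. The balance condition suggested there calls for of order $\ln N$ hasty agents. Our optimal profiles use a power of $N$, which also makes it very unlikely that a cautious agent decides first.

Later studies of accumulating groups have examined initial biases~\cite{Linn}, stalled waves among identical agents~\cite{Bate}, and the speed--accuracy tradeoff in collective escape~\cite{Kilpatrick}. The use of early deciders for the benefit of later ones has a longer history in models where agents act once, in a given order~\cite{Sgroi}. In those models the expected number of mistakes diverges for Bayesian agents with Gaussian signals~\cite{RV}. With two-valued signals it diverges even if agents ignore their predecessors with optimally chosen probabilities~\cite{Peres}. Here agents can wait, and diverse thresholds keep that number bounded. The size-independent rate $9/4$ resembles the limits on learning speed found for groups that act repeatedly~\cite{Harel}.

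Several questions remain. The two bounds in Theorem~\ref{T2} differ by a logarithm, and we have not closed this gap. Our profiles minimize the mistakes of the group, and we do not claim that self-interested agents would adopt them. Finally, the proofs rely on independent evidence, known thresholds and instantaneous all-to-all observation. It would be useful to know how much of the gain survives when these assumptions are relaxed.

\end{document}
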